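# Decentralized Planning with Submodular Rewards and Few Duplicate Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized planning with submodular rewards assume that the reward is submodular even on impossible configurations, in which one agent does several things at once. No policy produces such a configuration, so it is natural to ask how much the guarantees owe to them. We answer this exactly for large teams. Suppose the reward of $n$ agents stays monotone submodular when up to $\beta n$ duplicate agents are added, where $0\le\beta\le1$. We compute in polynomial time a decentralized policy that asymptotically earns the fraction

$$\rho(\beta)=1-\tfrac12(1+\beta^2)e^{-\beta}$$

of the *centralized* optimum. For every $\beta$, this fraction is optimal in two senses: better decentralized policies need not exist, and it is intractable to find them when they do. In the competitive case, the known price of anarchy of 2 becomes $1+\beta+\ln(1/\beta)$, and it is unbounded without duplicates. Redesigned private rewards bring it down to $1/\rho(\beta)$.

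## 1 Introduction

Teams of sensors, patrols and robots often have diminishing returns, since an agent adds less when more teammates are at work. Kumar, Varakantham, and Kumar (2017) used this structure in Transition Independent Decentralized MDPs (TI-Dec-MDPs) and Stochastic Games (TI-SGs). They proved that greedy planning obtains half of the optimum, and that the price of anarchy is at most 2. They observe that their reward must also be defined on invalid sets of state-action pairs, which can often be done by repeating agents, and that final policies never produce these sets. We ask what can be guaranteed when only $b$ repetitions are possible.

Earlier work covers the two extremes. With unlimited repetition, the optimal ratio for one-step problems is $1-1/e$ (Feige 1998; Calinescu et al. 2011; Filmus and Ward 2014). Fujii (2025) used the correlation gap (Agrawal et al. 2012) to show that decentralization retains the same fraction in one-step problems with independent types. For sequential problems, Chen et al. (2026) show that greedy obtains half of the centralized optimum. With no repetition, the reward is a monotone $k$-submodular function, for which the optimal ratio tends to $1/2$ (Ward and Živný 2016; Iwata, Tanigawa, and Yoshida 2016).

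Less is known between the extremes. Singh, Guillory, and Bilmes (2012) studied submodular extensions of bisubmodular functions. Krause, Singh, and Guestrin (2008) noted that greedy selection needs monotonicity only up to twice the budget. Other work weakens monotonicity by a multiplicative factor (Mualem and Feldman 2022) or limits the sets that may be queried (*The Origin Matters*, 2027). We instead limit the sets on which the hypothesis holds, and we know of no earlier tight bounds for $0<b<n$.

Specifically, we prove the following.

- In the cooperative case, a polynomial-time algorithm obtains the fraction $\frac{n}{n+1}\rho(b/n)-\varepsilon$ of the centralized optimum. It evaluates only valid sets and comes with an *a posteriori* bound.
- For identical agents, greedy obtains the fraction $\rho(b/n)$.
- In the competitive case, we determine the price of anarchy up to an additive $1/b$, and give private rewards whose equilibria meet the cooperative guarantee.
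- We construct instances showing that $\rho$ is the limit of both decentralization and efficient computation.

For large $n$ the results are as follows. The constants in the last column, and the approximation ratio in the first, are the known ones.

| | $b=0$ | $b=\beta n$ | $b\ge n$ |
|---|---|---|---|
| Worst ratio of decentralized to centralized optimum | $1/2$ | $\rho(\beta)$ | $1-1/e$ |
| Best polynomial-time approximation ratio | $1/2$ | $\rho(\beta)$ | $1-1/e$ |
| Price of anarchy under the Vickrey condition | $\ln n+O(1)$ | $1+\beta+\ln(1/\beta)$ | $2$ |

For instance, $\rho(1/2)\approx0.621$, while $1-1/e\approx0.632$.

## 2 Background

### 2.1 Transition Independent Dec-MDP

The agents are $[n]=\{1,\dots,n\}$, with $n\ge2$. A TI-Dec-MDP (Becker et al. 2004) has the following components.

- Agent $i$ has finite sets $S_i$ of states and $A_i$ of actions.
- Its state moves according to $T_i(s_i,a_i,s_i')$, independently of the other agents. We also take the starting states to be independent.
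- At each of $H$ steps, the team receives a reward $R$ determined by the current states and actions.

A joint policy $\pi=(\pi_1,\dots,\pi_n)$ lets each agent act, possibly at random, on its own state and the time. Its expected total reward is $V(\pi)$. We write $V^c$ for the optimal value of a central controller that sees the history of every agent. A guarantee relative to $V^c$ also holds relative to the decentralized optimum.

### 2.2 Monotone Submodularity and Duplicates

Let $\mathcal{SA}_i=\{i\}\times S_i\times A_i$. The *excess* of a set $C\subseteq\bigcup_i\mathcal{SA}_i$ is

$$\mathrm{ex}(C)=\sum_i\big(|C\cap\mathcal{SA}_i|-1\big)^+.$$

This is the number of duplicate agents needed to realize $C$. Sets of excess zero are *valid*. A *profile* $Y$ has one element $Y_i$ for each agent. We write $Y_P=\{Y_i:i\in P\}$ and $Y_{-i}=Y_{[n]\setminus i}$.

The reward is given on valid sets, with $R(\emptyset)=0$. Put $R(e\mid C)=R(C\cup\{e\})-R(C)$.

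**Definition 1.** *The reward is **$b$-extendable** if it extends to the sets of excess at most $b$ so that*

$$0\le R(e\mid C')\le R(e\mid C)\quad\text{whenever } C\subseteq C' \text{ and } \mathrm{ex}(C'\cup\{e\})\le b.$$

Kumar et al. assume $b=\infty$, while $b=0$ says only that real teams have nonnegative, diminishing returns. We take $0\le b\le n$ and, unless stated otherwise, $\beta=b/n$. Larger $b$ gives no asymptotic gain, because $1-1/e$ is already tight for $b=\infty$ (Feige 1998; Fujii 2025).

## 3 Extendable TI-Dec-MDP

We begin with an example. Each robot selects a plan and earns 1, and each pair of robots with different plans loses $1/(n-1)$ through interference. This reward is 0-extendable. We will see that, given $n+1$ plans, it admits not even one duplicate.

We obtain the cooperative guarantee in three steps.

**Step 1:** We bound the reward of one profile by its marginal contributions to another, using only $b$ duplicates.

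**Step 2:** We find weights with which to combine these bounds.

**Step 3:** We read the weights as private rewards and pass from rewards to values.

Step 1 with $b=0$ is the exchange argument used for $k$-submodular functions. Weighting marginal contributions by a linear program, and searching on the resulting potential, is the method of Filmus and Ward (2014). Zhang et al. (2025) apply similar weights to multi-agent coordination.

We use the following short forms. For $e\in\mathcal{SA}_i$ and $0\le l<n$, let $m_l(e,Y_{-i})$ be the average of $R(e\mid Y_P)$ over the $l$-element sets $P\subseteq[n]\setminus i$. For profiles $X,Y$ and a vector $z=(z_0,\dots,z_{n-1})$, let

$$D_l=\frac1n\sum_i m_l(X_i,Y_{-i}),\qquad \Delta_l=\frac1n\sum_i m_l(Y_i,Y_{-i}),\qquad v_k=\sum_{l<k}\Delta_l,$$

$$L_k(z)=(n-k)z_k+\min(k,b)\,z_{k-1}+\sum_{l=b}^{k-1}z_l\qquad(0\le k\le n).$$

Terms with coefficient zero are omitted, and empty sums are zero. Adding the agents in random order shows that $v_k$ is the average of $R(Y_P)$ over $|P|=k$, so $v_n=R(Y)$. Diminishing returns give $\Delta_0\ge\dots\ge\Delta_{n-1}\ge0$.

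**Proposition 1.** *If $R$ is $b$-extendable, then $R(X)\le v_k+L_k(D)$ for $0\le k\le n$.*

**Proof.** Let $N_k=\{i:i\le b\text{ or }i>k\}$ and $C_k=Y_{[k]}\cup X_{N_k}$. Then $C_0=X$ and $\mathrm{ex}(C_k)\le b$.

For $l<b$ we have $C_l\subseteq C_{l+1}$, so $R(C_l)\le R(C_{l+1})$. For $l\ge b$, we obtain $C_{l+1}$ from $C_l$ by deleting $X_{l+1}$ and then adding $Y_{l+1}$. The deletion loses at most $R(X_{l+1}\mid Y_{[l]})$, and the addition loses nothing. Bounding $R(C_k)$ by submodularity gives

$$R(X)\le R(Y_{[k]})+\sum_{i\in N_k}R(X_i\mid Y_{[k]})+\sum_{l=b}^{k-1}R(X_{l+1}\mid Y_{[l]}).\tag{1}$$

For $i\le\min(k,b)$, bound $R(X_i\mid Y_{[k]})$ by $R(X_i\mid Y_{[k]\setminus i})$. Now average over all numberings of the agents. These terms average to $D_{k-1}$, the terms with $i>k$ to $D_k$, and the terms of the last sum to $D_l$. ■

In the example, let $Y$ use $n$ different plans, and let all agents in $X$ share a further plan. Then $R(X)=n$, $R(Y)=n/2$ and $D_l=1-l/(n-1)$. Proposition 1 with $b=1$ and $k=n$ would give $n\le n-1$, so this reward is not 1-extendable.

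For Step 2, evaluate $\sum_{l<k}z_l+L_k(z)$ at the step vector $z_l=\mathbf 1[l<j]$. The result is

$$g(k,j)=\begin{cases}n+k&k<j,\\ 2j&k=j,\\ j+(j-b)^+&k>j.\end{cases}$$

Let $\kappa=\kappa(n,b)$ be the value of the linear program

$$\max\sum_{k=0}^n\lambda_k\quad\text{s.t.}\quad\sum_{k=0}^n\lambda_k\,g(k,j)\le j\ \ (1\le j\le n),\qquad\lambda\ge0.\tag{2}$$

The constraint $j=n$ gives $\kappa\le1$.

**Proposition 2.** *We have $\kappa(n,b)\ge\max\{\frac12,\frac n{n+1}\rho(\beta)\}$ and $\kappa(n,n)\ge1-1/e$.*

**Proof.** Taking $\lambda_n=1/2$ and all other weights zero is feasible. This also settles $b=0$. For $b>0$, define

$$\mu(t)=\begin{cases}\frac12(1+\beta^2)e^{t-\beta}&0\le t\le\beta,\\[2pt] \frac12\Big(1+\dfrac{\beta^2}{(1+\beta-t)^2}\Big)&\beta\le t\le1.\end{cases}$$

This function is continuous and increases from $1-\rho(\beta)$ to $1$. We claim that for $u\in[0,1]$,

$$\int_0^u(1+t)\mu'(t)\,dt+\big(u+(u-\beta)^+\big)\big(1-\mu(u)\big)=u.\tag{3}$$

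Both sides vanish at zero. For $u<\beta$, the left side has derivative $\mu'+1-\mu=1$. For $u>\beta$, it has derivative $(1+\beta-u)\mu'+2(1-\mu)=1$. This proves (3).

Set $\lambda_0=0$ and $\lambda_k=\frac n{n+1}\big[\mu(\frac kn)-\mu(\frac{k-1}n)\big]$ for $k\ge1$. These weights sum to $\frac n{n+1}\rho(\beta)$. Fix $j$ and put $u=j/n$. For $k\le j$ and $t\ge(k-1)/n$,

$$g(k,j)\le n+k\le(n+1)(1+t).$$

For $k>j$, we have $g(k,j)\le(n+1)(u+(u-\beta)^+)$. Hence (3) gives $\sum_k\lambda_kg(k,j)\le nu=j$.

For $b=n$ we use the weights of Filmus and Ward. Let $B_t$ be binomial with parameters $(n,t)$, and set $\lambda_k=\int_0^1e^{t-1}\Pr(B_t=k)\,dt$. These weights sum to $1-1/e$. Let $f(t)=\mathbb E\min(B_t,j)$, and let $z$ be the step vector at $j$. Both $f'(t)$ and $\mathbb E L_{B_t}(z)$ equal $n\Pr(\mathrm{Bin}(n-1,t)<j)$. Thus

$$\sum_k\lambda_kg(k,j)=\int_0^1e^{t-1}(f+f')\,dt=f(1)=j.\qquad■$$

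For Step 3, fix an optimal solution $\lambda$ of (2). Define $w_l\ge0$ by $\sum_lw_lz_l=\sum_k\lambda_kL_k(z)$. The coefficients of each $L_k$ sum to $n$, so $\sum_lw_l=n\kappa$. Give agent $i$ the private reward

$$R_i(Y)=\frac1n\sum_lw_l\,m_l(Y_i,Y_{-i}).\tag{4}$$

It depends only on the values of $R$ on valid sets. Let $V_i(\pi)$ be its expected total, and let

$$\delta_i(\pi)=\max_{\sigma_i}V_i(\sigma_i,\pi_{-i})-V_i(\pi).$$

**Proposition 3.** *If $R$ is $b$-extendable, every joint policy satisfies*

$$\kappa\,V^c\le V(\pi)+\sum_i\delta_i(\pi).$$

**Proof.** The vector $\Delta$ is a nonnegative combination of step vectors. The constraints of (2) therefore give $\sum_k\lambda_k(v_k+L_k(\Delta))\le R(Y)$. Combining this with Proposition 1,

$$\kappa R(X)\le R(Y)+\sum_lw_l(D_l-\Delta_l)=R(Y)+\sum_i\big[R_i(X_i,Y_{-i})-R_i(Y)\big].\tag{5}$$

Run an optimal central controller and $\pi$ in independent copies of the model. Let $X^t$ and $Y^t$ be their profiles at time $t$.

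Following Derman and Strauch (1966), let $\sigma_i$ play $a$ in state $s$ at time $t$ with the probability that agent $i$ does so under the controller, conditioned on being in $s$. The next state of agent $i$ depends only on its own state and action. By induction on $t$, its state-action pair under $\sigma_i$ has the law of $X_i^t$. That pair is also independent of the other agents. Hence

$$\sum_t\mathbb E\,R_i(X_i^t,Y_{-i}^t)=V_i(\sigma_i,\pi_{-i}).$$

Apply (5) to $X^t,Y^t$, take expectations and sum over $t$. ■

Proposition 3 is an *a posteriori* bound: one MDP per agent yields an upper bound on the centralized optimum.

### 3.1 Extendable TOI-Dec-POMDPs

With transition and observation independence (TOI), each agent acts on a history of private observations of its own state. The central controller now sees all observations and actions.

**Proposition 4.** *Proposition 3 holds for TOI-Dec-POMDPs.*

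**Proof.** Only $\sigma_i$ changes. Agent $i$ privately simulates the other agents and the controller. It gives the controller its real observations and plays the actions prescribed for it. By independence, this system has the law of the centrally controlled one. So the agent's state-action pair again has the law of $X_i^t$ and is independent of the real teammates. ■

### 3.2 Extendable TI-SG

In a TI-SG each agent chooses a local policy to maximize its private value, and $R$ measures social welfare. Following Vetta (2002), Kumar et al. consider private rewards $U_i$ with

$$\sum_iU_i(Y)=R(Y),\qquad U_i(Y)\ge R(Y_i\mid Y_{-i}).$$

We call this the *Vickrey condition*. The price of anarchy is the ratio of the optimal social value to that of the worst Nash equilibrium.

The greedy guarantee of Kumar et al. needs no duplicates, since it follows from (1) with $b=0$ and $k=n$. Their bound on the price of anarchy does need them.

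**Proposition 5.** *Consider TI-SGs with a $b$-extendable social reward that satisfy the Vickrey condition.*

*(a) For $b\ge1$, the price of anarchy is at most $1+\frac bn+\sum_{j=b}^{n-1}\frac1j$. For $b=0$, it is at most $1+\frac n{n-1}\sum_{j=1}^{n-1}\frac1j$. Both bounds hold relative to $V^c$.*

*(b) For $0\le b<n$, some such game has price of anarchy at least $1+\frac bn+\sum_{j=b+1}^{n-1}\frac1j$.*

**Proof.** (a) Fix profiles $X,Y$. For $b\le k\le n$, draw sets $Q\subseteq P\subseteq[n]$ uniformly with $|Q|=b$ and $|P|=k$. Put $N=Q\cup([n]\setminus P)$ and $c=|N|=n+b-k$. Define

$$h_k=\mathbb E\,R(Y_P\cup X_N).$$

Then $R(X)\le h_b$ and $h_n\le R(Y)+bD_{n-1}$.

For $k<n$, remove a uniformly random $i$ from $N$. By submodularity, the expected loss is at most $(h_k-v_k)/c$. If $i\notin P$, add $i$ to $P$. If $i\in Q$, add a uniformly random $j\notin P$ to $P$, and replace $i$ by $j$ in $Q$. This addition loses nothing. The new pair $(P,Q)$ has sizes $(k+1,b)$ and is uniform by symmetry. Therefore $h_{k+1}\ge h_k-(h_k-v_k)/c$. For $c\ge2$ this reads

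$$\frac{h_k}c\le\frac{h_{k+1}}{c-1}-\frac{v_k}{c(c-1)}.\tag{6}$$

For $b\ge1$, sum (6) over $b\le k<n$. Use $v_k\ge kR(Y)/n$ and

$$\sum_{c=b+1}^n\frac{n+b-c}{c(c-1)}=\frac nb-\frac bn-\sum_{j=b}^{n-1}\frac1j$$

to obtain

$$R(X)\le\Big(\frac bn+\sum_{j=b}^{n-1}\frac1j\Big)R(Y)+\sum_iR(X_i\mid Y_{-i}).\tag{7}$$

For $b=0$, sum (6) over $k\le n-2$. Use $h_{n-1}=v_{n-1}+D_{n-1}$ and $v_k\ge kv_{n-1}/(n-1)$, and finally $v_{n-1}\le R(Y)$. This gives (7) with coefficient $\frac n{n-1}\sum_{j=1}^{n-1}\frac1j$ on $R(Y)$.

Now let $\pi$ be an equilibrium, and take $X^t,Y^t,\sigma_i$ as in Proposition 3. Deviating to $\sigma_i$ pays agent $i$ at least $\sum_t\mathbb E R(X_i^t\mid Y_{-i}^t)$. No deviation is profitable, so these quantities sum to at most $V(\pi)$. Summing (7) over time proves (a).

(b) Take one state, $H=1$, and two actions $x,y$ per agent. For $0\le k<n$ put $\epsilon_k=1/\min(n,n+b-k-1)$, except that $\epsilon_{n-1}=1$ when $b=0$. Define $p_0,\dots,p_n$ by $p_{n-1}=1$ and $p_k=p_{k+1}+\epsilon_k$. A set with $k$ elements playing $y$ and $d$ elements playing $x$ has reward $k+dp_k$.

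Adding an $x$ gains $p_k$, which is nonnegative and decreasing in $k$. Adding a $y$ gains $1-d\epsilon_k$, which is nonincreasing in $d$ and $k$. This gain is nonnegative whenever the resulting excess is at most $b$, since then $d\le\min(n,n+b-k-1)$. So the reward is $b$-extendable.

Pay 1 to each agent playing $y$ and $p_k$ to each agent playing $x$. The Vickrey condition holds. Since $p_{n-1}=1$, it is an equilibrium for all agents to play $y$, with value $n$. If all play $x$, the value is $np_0$, and $p_0$ is the stated bound. ■

The loss can be repaired if the private rewards are not required to sum to $R$. Such designs are known for covering and concave resource games (Gairing 2009; Chandan, Paccagnan, and Marden 2021).

**Proposition 6.** *If $R$ is $b$-extendable, the TI-SG with private rewards (4) has a pure Nash equilibrium, and every Nash equilibrium has social value at least $\kappa V^c$.*

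**Proof.** The bound is Proposition 3 with all $\delta_i=0$. For existence, let

$$\Phi(Y)=\sum_l\frac{w_l}{l+1}\,v_{l+1}.$$

A fraction $(l+1)/n$ of the $(l+1)$-element sets contain $i$. Changing $Y_i$ therefore changes $\Phi$ and $R_i$ by the same amount. So $\sum_t\mathbb E\,\Phi(Y^t)$ is an exact potential, and a deterministic joint policy that maximizes it is an equilibrium. ■

## 4 Approaches

We give one approach for arbitrary agents and one for identical agents. Neither evaluates an invalid set. The extension only has to exist.

### 4.1 Best Response with Designed Rewards

Let $W$ be the largest value that one agent can earn alone. It is found by solving $n$ MDPs, and $W\le V^c$ by monotonicity. If $W=0$, every policy is optimal, so assume $W>0$.

**Algorithm 1:** DesignedResponse$(b,\varepsilon)$

1. Solve (2), set $\gamma=\varepsilon/(5n)$, and choose any deterministic $\pi$.
2. For all $i$, $t$ and $e\in\mathcal{SA}_i$, estimate $\mathbb E R_i(e,Y_{-i}^t)$ under $\pi$ to within $\gamma R(\{e\})$.
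3. For each $i$, solve the local MDP with these estimates as rewards.
4. If some agent's estimated improvement exceeds $3\gamma W$, update that one agent's policy and go to line 2.
5. Return $\pi$.

**Proposition 7.** *Let $R$ be $b$-extendable. With probability at least $1-\zeta$, Algorithm 1 returns a policy with $V(\pi)\ge(\kappa-\varepsilon)V^c$, in time polynomial in $n$, $H$, $\max_i|S_i||A_i|$, $1/\varepsilon$ and $\log(1/\zeta)$.*

**Proof.** Suppose all estimates are accurate. Then the private value of every local policy is estimated to within $\gamma W$. Each update therefore raises the potential of Proposition 6 by more than $\gamma W$.

Since $v_{l+1}\le(l+1)\Delta_0$ and $\sum_lw_l\le n$, we have $0\le\Phi(Y)\le\sum_iR(\{Y_i\})$. The potential thus lies in $[0,nW]$, and there are at most $n/\gamma$ updates. On termination every $\delta_i(\pi)$ is at most $5\gamma W$, and Proposition 3 gives the guarantee.

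To sample in line 2, draw $l$ with probability $w_l/(n\kappa)$, draw an $l$-element set $P\subseteq[n]\setminus i$, and simulate $\pi$. The number $\kappa R(e\mid Y_P^t)$ is an unbiased estimate lying in $[0,R(\{e\})]$. Use fresh samples in each round. By Hoeffding's inequality and a union bound, polynomially many samples make all estimates in the first $n/\gamma+1$ rounds accurate with probability at least $1-\zeta$. ■

If $b$ is unknown, one can run the algorithm for each $b=0,\dots,n$. Termination uses only valid sets, and one of the resulting policies has the guarantee.

### 4.2 Greedy for Identical Agents

Greedy assigns policies one agent at a time, each time choosing a policy of largest marginal value. Suppose that the agents have the same local model and that $R$ depends only on the multiset of state-action pairs. A duplicate is then simply one more agent.

**Proposition 8.** *If such a reward is monotone with diminishing returns on multisets of size at most $n+b$, greedy obtains at least $\rho(\beta)V^c$.*

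**Proof.** Let $J_k$ be the value of the first $k$ greedy policies. Inequality (1) holds with unions read as multiset sums. Agent $l+1$ can use the policy $\sigma_i$ of any agent $i$, so

$$\sum_t\mathbb E R(X_i^t\mid Y_{[l]}^t)\le J_{l+1}-J_l.$$

For $b=0$, inequality (1) with $k=n$ now gives $V^c\le2J_n$. Let $b\ge1$. For $k<b$, it gives $V^c-J_k\le n(J_{k+1}-J_k)$, and so $V^c-J_b\le e^{-\beta}V^c$.

For $k\ge b$, put $u_k=V^c+J_b-2J_k$. For $b\le k<n$ and $c=n+b-k$, inequality (1) gives $u_k\le c(J_{k+1}-J_k)$. Equivalently, $u_{k+1}\le(1-2/c)u_k$. Hence

$$u_n\le\frac{b(b-1)}{n(n-1)}u_b\le\beta^2u_b,$$

and $2(V^c-J_n)=u_b+u_n\le(1+\beta^2)e^{-\beta}V^c$. ■

## 5 Worst-Case Instances

We give two families of instances, both with $H=1$, which show that $\rho$ cannot be improved. Both start from

$$\varphi(x)=\begin{cases}1-e^{-x}&0\le x\le\beta,\\ 1-e^{-\beta}\big(1-(x-\beta)+\tfrac12(x-\beta)^2\big)&x\ge\beta,\end{cases}\qquad G(x,r)=\varphi(x)+r\varphi'(x).$$

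Think of $r$ as the fraction of agents who are coordinated and $x$ as the fraction who are not. We have $G(0,r)=r$ and $G(1,0)=\rho(\beta)$. With $p=e^{-\min(x,\beta)}$ and $u=(x-\beta)^+$,

$$G_x=p(1-u-r),\qquad G_r=p(1-u)=\varphi'(x).\tag{8}$$

On the region $x\ge0$, $0\le r\le1$, $x+r\le1+\beta$, it follows that $0\le G_x\le G_r\le1$. Both derivatives are nonincreasing in both variables there.

### 5.1 The Limit of Decentralization

To prevent agents from coordinating in advance, we need many tasks on which they might coordinate. The difficulty is to preserve submodularity when several tasks are partly staffed. We do this by merging the groups into one group of a suitable effective size.

Let $\psi(t)=-\ln(1-t)-t$, an increasing bijection from $[0,1)$ to $[0,\infty)$. For $y\in[0,1)^M$ with $\sum_jy_j\le1+\beta$, define $r$, $x$ and $F$ by

$$\psi(r)=\sum_j\psi(y_j),\qquad x=\sum_jy_j-r,\qquad F(y)=G(x,r).\tag{9}$$

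**Proposition 9.** *Every partial derivative of $F$ is nonnegative and is nonincreasing in every coordinate. If only $y_j$ is nonzero, then $F(y)=y_j$. If $\sum_jy_j\le1$, then $F(y)\le\rho(\beta)+\|y\|_2$.*

**Proof.** We have $r\ge\max_jy_j$ and $\psi'(t)=t/(1-t)$. For $y\ne0$,

$$\partial_jr=\frac{y_j(1-r)}{r(1-y_j)}\in[0,1].$$

So $r$ and $x$ are nonnegative and nondecreasing in every coordinate. By (8),

$$\partial_jF=G_x+(G_r-G_x)\,\partial_jr=p\Big(\frac{1-r}{1-y_j}-u\Big).\tag{10}$$

The middle expression is nonnegative. The last expression is continuous and is also correct at $y=0$. When a coordinate other than $y_j$ grows, neither of its nonnegative factors increases.

Now let $y_j$ grow. While $x\le\beta$, the identity $(1-r)e^r=\prod_l(1-y_l)e^{y_l}$ turns (10) into $\prod_{l\ne j}(1-y_l)$, which does not depend on $y_j$. Once $x>\beta$, we have $p=e^{-\beta}$, and differentiation gives

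$$\partial_j^2F=e^{-\beta}\left[\frac{(1-r)(r-y_j^2)}{r(1-y_j)^2}-1\right]=-e^{-\beta}\frac{(r-y_j)^2}{r(1-y_j)^2}\le0.$$

This proves the first claim. If only $y_j$ is nonzero, then $r=y_j$ and $x=0$, which proves the second.

Finally, $\psi(t)/t^2$ is increasing. So $\psi(r)=\sum_j\psi(y_j)\le\psi(r)\|y\|_2^2/r^2$ for $y\ne0$, and $r\le\|y\|_2$. If $\sum_jy_j\le1$, then $F(y)\le\varphi(1)+r$. ■

**Proposition 10.** *For all $n\ge2$ and $0\le b\le n$, there is a TI-Dec-MDP with a $b$-extendable reward in which*

$$V^c\ge(1-e^{-n})\frac n{n+1}\qquad\text{and}\qquad\max_\pi V(\pi)\le\rho(\beta)+\sqrt{2/n}.$$

**Proof.** We use random action sets, as Fujii (2025) does. There are $M=n^{n+1}$ tasks. An agent's state is a set of available tasks, containing each task independently with probability $1/n$. Its action names a task. It works on that task if the task is available, and is idle otherwise.

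Let $y_j(C)$ be the number of distinct agents having an element of $C$ that works on task $j$, divided by $n+1$. Put $R(C)=F(y(C))$. Sets of excess at most $b$ have at most $n+b$ elements, so $y(C)$ is in the domain of $F$. A new element either raises its task's coordinate by $1/(n+1)$ or changes nothing. In the second case it changes nothing for any superset. Proposition 9 therefore shows that $R$ is $b$-extendable.

With probability $1-(1-n^{-n})^M\ge1-e^{-n}$, some task is available to all agents. The controller then earns $n/(n+1)$.

Under a decentralized policy the agents act independently, and each works on a given task with probability at most $1/n$. Two given agents thus work on the same task with probability at most $1/n$. Hence

$$\mathbb E\|y\|_2^2\le\frac{n+n(n-1)/n}{(n+1)^2}\le\frac2n.$$

Proposition 9 and Jensen's inequality complete the proof. ■

By Propositions 2, 6 and 10, the worst ratio of the decentralized to the centralized optimum is within $O(n^{-1/2})$ of $\rho(b/n)$. We do not determine its exact value for each finite $n$.

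### 5.2 The Limit of Computation

In the second family there is no uncertainty, so decentralization costs nothing. We hide a good joint action, following Nemhauser and Wolsey (1978) and Vondrák (2013). The passage to explicit instances is the technique of Dobzinski and Vondrák (2012). It uses two published results.

- Unless NP = RP, no randomized polynomial-time algorithm distinguishes formulas with exactly one satisfying assignment from unsatisfiable ones (Valiant and Vazirani 1986).
- Given at most $N$ distinct points of $\mathbb F_M^2$, one can list in time polynomial in $N$ and $M$ all polynomials of degree less than $d$ through more than $\sqrt{Nd}$ of them (Guruswami and Sudan 1999).

**Proposition 11.** *Fix a rational $\beta\in[0,1]$ and $0<\varepsilon<1/3$, and let $b=\lfloor\beta n\rfloor$. Consider finding, with probability at least $2/3$, a joint action worth $\rho(\beta)+\varepsilon$ times the optimum of a $b$-extendable instance with identical agents and one state.*

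*(a) This requires $e^{\Omega(n)}$ evaluations, even if the extension may be evaluated.*

*(b) Unless NP = RP, it cannot be done in polynomial time, even for explicitly described rewards computable to any precision in polynomial time.*

**Proof.** Put $\eta=\varepsilon/4$ and $k=\lceil\eta n\rceil$, with $n$ large. Every agent has action set $[n]\times[M]$. Let $O$ be a hidden set of at most $n$ actions, and let $Z(C)$ count the distinct actions of $O$ used in $C$. Define

$$r=\frac{(Z-k)^+}n,\qquad x=\frac{|C|-Z+\min(Z,k)}n,\qquad R_O(C)=G(x,r).$$

We first check extendability. Each new element raises exactly one of $x,r$ by $1/n$, so its gain is nonnegative. Let $C\subseteq C'$ and $e\notin C'$. By (8), the gain of $e$ at $C'$ is at most its gain at $C$, except possibly when $e$ raises $x$ at $C$ and $r$ at $C'$.

In that case the action of $e$ lies in $O$ and is unused in both sets, so $Z(C)<k\le Z(C')$. Since $|C|-Z(C)$ is monotone in $C$, we get $r(C)=0$ and $x(C')\ge x(C)+1/n$. Concavity gives

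$$R_O(e\mid C)=\varphi\big(x(C)+\tfrac1n\big)-\varphi(x(C))\ge\tfrac1n\varphi'(x(C'))=R_O(e\mid C').$$

So $R_O$ is $b$-extendable. The same argument verifies the hypothesis of Proposition 8.

If $|O|=n$, the optimum is at least $G(k/n,1-k/n)\ge1-k/n\ge1-2\eta$. A successful algorithm must then obtain at least $\rho(\beta)+\varepsilon/2$. On the other hand, $Z(C)\le k$ implies $R_O(C)=R_\emptyset(C)=\varphi(|C|/n)$. Every profile with $Z\le k$ has value $\rho(\beta)$.

(a) Take $M=\lceil4/\eta\rceil$ and $O=\{(j,o_j):j\in[n]\}$, with the $o_j$ independent and uniform. For fixed $C$ with $|C|\le2n$, the count $Z(C)$ is a sum of $n$ independent indicators and has mean at most $\eta n/2$. Hoeffding's inequality gives $\Pr(Z>k)\le e^{-\eta^2n/2}$.

Run an algorithm that makes $q$ evaluations on $R_\emptyset$. With probability at least $1-(q+1)e^{-\eta^2n/2}$, all its queries and its output have $Z\le k$. It then behaves identically on $R_O$ and fails.

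(b) Take a formula with $d$ variables and at most one satisfying assignment. Let $n=\lceil2d/\eta^2\rceil$, and let $M$ be a prime with $n<M\le2n$. Identify $[M]$ with $\mathbb F_M$, and read assignments as coefficient vectors of polynomials of degree less than $d$. Let $O$ be the graph over $[n]$ of the satisfying assignment's polynomial, or the empty set if there is none.

To evaluate $R_O(C)$, list the polynomials through more than $k\ge\sqrt{2nd}$ of the actions used in $C$. Test whether one of them encodes a satisfying assignment. If so, we know $O$ and hence $Z(C)$. If not, $Z(C)\le k$ and the value is $\varphi(|C|/n)$. Thus the formula describes a reward computable in polynomial time.

A successful algorithm obtains at least $\rho(\beta)+\varepsilon/2$ if the formula is satisfiable, and exactly $\rho(\beta)$ otherwise. It therefore distinguishes the two cases, which implies NP = RP. ■
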